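# THE EFFECTIVE SAMPLE SIZE IN THE CLOSURE THEOREM FOR MIXTURES OF DIRICHLET PROCESSES

Claude

*Autonomous unpublished manuscript*

Antoniak's closure theorem says that a mixture of Dirichlet processes remains one after $n$ noisy observations. It adds $n$ unit point masses to the parameter, however little the observations reveal.

This paper replaces $n$ by an explicit quantity $I\le n\log 2$. The spaces are standard Borel, the observations are conditionally independent with arbitrary known error distributions, and $n$ may be infinite. When $I$ is finite, the posterior is exactly a mixture in which the expected number of added point masses is at most an absolute constant times $I$.

For a simple Dirichlet prior with nondegenerate parameter, every representation of the posterior as a mixture of Dirichlet processes adds expected mass at least an absolute constant times $I$. For such a prior, the posterior is almost surely a mixture of Dirichlet processes if $I<\infty$, and almost surely not one if $I=\infty$. The order of $I$ is found in a mixing distribution problem and a bio-assay problem.

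*AMS subject classifications.* Primary 60G57, 62C10; Secondary 62B15, 62G05.

*Key words and phrases.* Dirichlet process, closure, noisy observations, effective sample size, mixing distribution, bio-assay.

## 1. Introduction.

Let $\theta_1,\theta_2,\dots$ be a sample from an unknown distribution $P$, and suppose that the statistician sees only variables $X_i$ with known conditional distributions $F_i(\theta_i,\cdot)$. Ferguson's Dirichlet prior $\mathscr D(\alpha)$ [7] is in general not conjugate for such data. Antoniak [1, Theorem 3] showed that the class of its mixtures is. Applied $n$ times to the prior $\int\mathscr D(\alpha_u)\,dH(u)$, his theorem gives

$$P\mid X=x\ \sim\ \int\mathscr D(\alpha_u+\delta_{\theta_1}+\dots+\delta_{\theta_n})\,dH_x(u,\theta_1,\dots,\theta_n).\tag{1}$$

The total mass of a Dirichlet parameter is usually read as a sample size. In (1) it grows by $n$ even if the observations are pure noise. Since mixture representations are not unique, three questions arise.

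1. Can weak observations be accounted for, without approximation, by fewer than $n$ points?
2. What is the least mass that must be added, if arbitrary Dirichlet parameters are allowed in the mixture?
3. When does closure hold for infinitely many observations?

The third question cannot be settled by passing to the limit in (1). The added mass diverges, and mixtures of Dirichlet processes are weakly dense among priors (Dalal and Hall [5]).

Formula (1) has been developed in several directions. Lo [16] expressed the mixing distribution through partitions. Ishwaran and James [11] treated species sampling priors, and Papaspiliopoulos, Ruggiero and Spanò [18] treated random measures that evolve in time. Donald and Swanson [6, Theorem 3.5] allow any noisy function of a finite sample. These results attach a draw from the random measure to each member of the sample.

Two other ideas come closer to our questions. For randomized response with a beta prior, Winkler and Franklin [19] approximate the data by a smaller noiseless sample. Doeblin's splitting, used for privatized data by Balle, Bell, Gascón and Nissim [2], gives an exact reduction: if $F_i(\theta,\cdot)\ge\mu_i$ for all $\theta$, then $\theta_i$ is needed only with probability $1-\mu_i(\mathscr X)$. This can be far from optimal. For $\theta\in[0,1]$ and normal errors with standard deviation $\tau\ge1$, it leaves about $n/\tau$ points, whereas we shall find that the correct order is $n/\tau^2+\sqrt n/\tau$.

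Our answers are given in terms of

$$I(\alpha)=E\ \operatorname*{ess\,sup}_{\theta}\ \sum_{i=1}^n\log\frac{2}{1+f_i(\theta,Y_i)}.$$

Here the $Y_i$ are independent, $Y_i$ has the prior predictive distribution of $X_i$, $f_i(\theta,\cdot)$ is the likelihood ratio of $F_i(\theta,\cdot)$ to that distribution, and the essential supremum is taken with respect to $\alpha$. Theorem 3 states that the $n$ points in (1) can be replaced by a random number whose mean given $u$ is at most $C\,I(\alpha_u)$. For a simple Dirichlet prior with nondegenerate parameter, it also states that this order cannot be improved, and that closure for $n=\infty$ holds exactly when $I(\alpha)<\infty$. The constants are absolute, and the $F_i$ need not be dominated. We have not tried to make the constants small, and we make no claim about the cost of computing the mixture.

Section 2 collects known facts, and Section 3 develops the properties of $I$. Section 4 expands the distribution of the data as a power series in $P$ with nonnegative terms and small mean degree. Section 5 proves the closure theorem and its converse. Sections 6 and 7 contain applications.

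## 2. Dirichlet processes and noisy samples.

Throughout, $\Theta$, $\mathscr X$ and the index space $U$ are standard Borel. The $F_i$ are transition probabilities from $\Theta$ to $\mathscr X$, and there are $n\le\infty$ of them. We write $Pg=\int g\,dP$ and $PF_i=\int F_i(\theta,\cdot)P(d\theta)$. Given $P$, and given the index $u$ if there is one, the data $X=(X_i)$ have distribution

$$Q(P)=PF_1\times PF_2\times\cdots.$$

Let $T$ be the disjoint union of the spaces $\Theta^k$, $k\ge0$. For $t\in\Theta^k$ put $|t|=k$ and $\delta_t=\sum_j\delta_{t_j}$. The letters $c$ and $C$ denote positive absolute constants which may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

Let $\alpha$ be a finite nonnull measure on $\Theta$, with $M=\alpha(\Theta)$ and $\pi=\alpha/M$. We need three standard properties of $P\sim\mathscr D(\alpha)$; see [7] and [1].

(i) The mean of $P$ is $\pi$. If $m_k$ is the marginal distribution of a sample of size $k$, then $\mathscr D(\alpha)(dP)P^k(dt)=m_k(dt)\mathscr D(\alpha+\delta_t)(dP)$.

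(ii) If $(V_0,\dots,V_k)$ is Dirichlet $(M,1,\dots,1)$ and independent of $P$, then $V_0P+\sum_jV_j\delta_{t_j}\sim\mathscr D(\alpha+\delta_t)$.

(iii) If $0<\alpha\{\theta\}<M$, then $P\{\theta\}$ is beta $(\alpha\{\theta\},M-\alpha\{\theta\})$ and is independent of the normalized restriction of $P$ to $\Theta\setminus\{\theta\}$.

Properties (i) and (ii) give the Mecke identity studied by Last [14]: for measurable $G\ge0$,

$$E\int G(\theta,P)P(d\theta)=E\int\alpha(d\theta)\int_0^1G\big(\theta,(1-\lambda)P+\lambda\delta_\theta\big)(1-\lambda)^{M-1}d\lambda.\tag{2}$$

We also use three general results.

*Hoeffding's inequality* [10]. The mean of $m$ values drawn without replacement from a finite population in $[0,1]$ differs from the population mean by more than $\varepsilon$ with probability at most $2e^{-2m\varepsilon^2}$.

*The Efron–Stein inequality* [4, Theorem 3.1]. If $Z$ is a square integrable function of independent variables, and $Z_i'$ is its value when the $i$th variable is redrawn independently, then $\operatorname{Var}Z\le\sum_iE(Z-Z_i')_+^2$.

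*The selection theorem* of Jankov and von Neumann [13, Theorem 18.1]. Given a Borel subset of a product of standard Borel spaces and a probability on the first factor, the projection of the set is measurable for the completed probability. Moreover, there is a Borel selection from the sections over almost all of the projection.

## 3. The effective sample size.

In this section and the next, $n$ is finite unless stated otherwise. Fix a probability $\pi$ on $\Theta$; every essential supremum is over $\theta$ and with respect to $\pi$. Fix also a product probability $\nu=\nu_1\times\dots\times\nu_n$ on $\mathscr X^n$.

Let $f_i(\theta,\cdot)$ be the density of the part of $F_i(\theta,\cdot)$ that is absolutely continuous with respect to $\nu_i$. The usual martingale construction makes $f_i$ jointly measurable in its arguments and in any parameter on which $\nu_i$ depends measurably. Put

$$\xi_i=\log\frac2{1+f_i},\qquad Z(x)=\operatorname{ess\,sup}\sum_i\xi_i(\theta,x_i),\qquad J=J(\pi,\nu)=\int Z\,d\nu.$$

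**DEFINITION 1.** The *effective sample size* at $\alpha$ is $I(\alpha)=J(\pi,Q(\pi))$, where $\pi=\alpha/\alpha(\Theta)$. If $n=\infty$, it is the supremum over $k$ of the effective sample size $I_k(\alpha)$ of the first $k$ observations.

Clearly $I(\alpha)\le n\log2$. More generally, suppose $F_i(\theta,\cdot)\ge\mu_i$ for all $\theta$, and let $l_i=d\mu_i/d(\pi F_i)$. By convexity $\xi_i\le(1-l_i)\log2$. Hence $I(\alpha)$ is at most $\log 2$ times the expected number of points left by Doeblin's splitting.

**PROPOSITION 1.** *Let $\nu=Q(P)$, and let $q\ge0$ be a function on $\mathscr X^n$. If $Q(\frac12P+\frac12\delta_\theta)\ge q\,\nu$ as measures for $\pi$-almost all $\theta$, then $q\le e^{-Z}$ $\nu$-almost everywhere.*

PROOF. The absolutely continuous part of $Q(\frac12P+\frac12\delta_\theta)$ has density $\prod_i\frac12(1+f_i)=\exp(-\sum_i\xi_i)$. Apply Fubini's theorem. □

Let $y_i$ be $f_i-1$ truncated to $[-\frac12,\frac12]$, and let $b_i=(1-2f_i)_+$, so that

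$$\min(f_i,\tfrac32)=1+y_i-\tfrac12b_i.\tag{3}$$

Let $\sigma_i(\theta)=1-\int f_i\,d\nu_i$ be the singular mass, and let $d_i(\theta)=\int\xi_i\,d\nu_i$.

**LEMMA 1.** *For every $\theta$, each of the numbers*

$$\sigma_i,\quad\int|f_i-1-y_i|\,d\nu_i,\quad\Big|\int y_i\,d\nu_i\Big|,\quad\int y_i^2\,d\nu_i,\quad\int b_i\,d\nu_i,\quad\int(\sqrt{f_i}-1)^2d\nu_i,\quad\int\xi_i^2\,d\nu_i$$

*is at most $Cd_i(\theta)$. In particular $d_i\ge0$. Also $\sum_id_i(\theta)\le J$ for $\pi$-almost all $\theta$.*

PROOF. With $z=(f_i-1)/2$ we have

$$d_i=\tfrac12\sigma_i+\int[z-\log(1+z)]\,d\nu_i.$$

The integrand is at least $c\min(z^2,|z|)$. This gives the first six bounds, since $|\int y_i\,d\nu_i|\le\sigma_i+\int|f_i-1-y_i|\,d\nu_i$ and $b_i\le2|f_i-1-y_i|$. The integrand also equals $\xi_i+e^{-\xi_i}-1$, which is at least $\xi_i^2/4$ because $\xi_i\le\log2$. The last assertion follows from Fubini's theorem. □

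The next lemma plays the part of the contraction principle of Ledoux and Talagrand [15]. Symmetrization is not available here, since $J$ controls the sums $\sum\xi_i$ from one side only.

**LEMMA 2.** *Let $\phi$ be bounded and nondecreasing on $(-\infty,\log2]$, with Lipschitz constant $L$. Let $\ell_i:\mathscr X\to[0,2]$ satisfy $\int\ell_i\,d\nu_i\le1$. Let $(\zeta_i,X_i')$ be independent pairs in $\{0,1\}\times\mathscr X$ with $\Pr(\zeta_i=1,X_i'\in dx)=\ell_i(x)\nu_i(dx)$. Put $c_i(\theta)=|\int\phi(\xi_i)\ell_i\,d\nu_i|$. Then*

$$E\operatorname{ess\,sup}\sum_i\zeta_i\,\phi(\xi_i(\theta,X_i'))\le2LJ+2\operatorname{ess\,sup}\sum_ic_i(\theta).$$

PROOF. Take $L=1$. The maximum over $r$ independent draws from $\pi$ increases almost surely to the essential supremum. By monotone convergence, it is enough to prove the inequality with every supremum, including the one in $J$, replaced by a maximum over a fixed finite ordered set.

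Let $(Y_i,\eta_i)$ be independent pairs with $Y_i\sim\nu_i$, $\eta_i\in\{0,1\}$ and $\Pr(\eta_i=1\mid Y_i)=\ell_i(Y_i)/2$. Write $\xi_i(\theta)=\xi_i(\theta,Y_i)$ and $A_i(\theta)=\eta_i\phi(\xi_i(\theta))$. Independent fair coins split the sum in the lemma into two sums, each distributed as $\sum A_i$. The left side is therefore at most $2E\max\sum A_i$.

Let $\theta^*$ be the first maximizer of $\sum_jA_j$, and let $\theta^i$ be the first maximizer of $\sum_{j\ne i}A_j$. Then $A_i(\theta^*)\ge A_i(\theta^i)$. If equality holds, both points maximize both sums, so $\theta^*=\theta^i$. This is the case whenever $\eta_i=0$. If the inequality is strict, then $\eta_i=1$ and $\xi_i(\theta^*)>\xi_i(\theta^i)$. In either case

$$A_i(\theta^*)-A_i(\theta^i)\le\xi_i(\theta^*)-\xi_i(\theta^i).\tag{4}$$

The point $\theta^i$ is independent of $(Y_i,\eta_i)$, and $\Pr(\eta_i=0)\ge\frac12$. Hence $E\xi_i(\theta^i)=Ed_i(\theta^i)\ge0$ and

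$$EA_i(\theta^i)\le\tfrac12Ec_i(\theta^i)\le E(1-\eta_i)c_i(\theta^i)=E(1-\eta_i)c_i(\theta^*).$$

Taking expectations in (4) and summing over $i$ gives $E\max\sum A_i\le E\max\sum\xi_i+\max\sum c_i$. □

**LEMMA 3.** *Under $\nu$, the variance of $Z$ is at most $CJ$.*

PROOF. Consider the maximum of $\sum_i\xi_i(\theta,Y_i)$ over a finite set, attained at $\theta^*$. Replacing $Y_i$ by an independent copy $Y_i'$ lowers it by at most $\xi_i(\theta^*,Y_i)_++|\xi_i(\theta^*,Y_i')|$. By the Efron–Stein inequality, its variance is at most

$$2E\max\sum_i(\xi_i)_+^2+2\max\sum_i\int\xi_i^2\,d\nu_i.$$

For almost every set of $r$ draws from $\pi$ this is at most $CJ$, by Lemma 1 and by Lemma 2 with $\ell_i=1$ and $\phi(\xi)=\xi_+^2$. Let $r\to\infty$. The means converge to $J$, and Fatou's lemma applies. □

## 4. Expansions with nonnegative terms.

By property (i), a likelihood of the form $\int h\,dP^k$ with $h\ge0$ adds $k$ points to a Dirichlet parameter. We therefore look for series made of such terms. Series of this kind are familiar from the Bernoulli factory problem (Keane and O'Brien [12], Nacu and Peres [17]).

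**DEFINITION 2.** An *expansion* of a finite function $L(P)$ is an identity $L(P)=\sum_{k\ge0}\int h_k\,dP^k$ with measurable kernels $h_k\ge0$. For a given expansion put $L^\bullet(P)=\sum_kk\int h_k\,dP^k$. The expansion has *mean degree at most* $D(P)$ if $L^\bullet(P)\le D(P)L(P)$.

Multiplying series gives expansions of products, with $(LL')^\bullet=L^\bullet L'+LL'^\bullet$. Thus bounds on mean degrees add. Likewise $(e^G)^\bullet=G^\bullet e^G$. The device in the next proof, adding a constant to an exponent to make it nonnegative, is that of the Poisson estimator [3].

**LEMMA 4.** *Let $y_1,\dots,y_n:\Theta\to[-\frac12,\frac12]$ be measurable, let $w_i=y_i^2-y_i$, and suppose $\sum w_i\le W$ on $\Theta$. Then $\prod(1+Py_i)$ has an expansion of mean degree at most*

$$W-\sum Pw_i+5\sum P(y_i^2).$$

PROOF. Drop the subscript, and put $\gamma=\sum_{k\ge2}2^{2-k}/k\le1$. The logarithmic series shows that $G(P)=\log(1+Py)+Pw$ equals

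$$(1-\gamma)P(y^2)+\sum_{k\ge2}\frac1k\int\Big[\frac{2^{2-k}}k\sum_{j=1}^ky(t_j)^2+(-1)^{k-1}\prod_{j=1}^ky(t_j)\Big]P^k(dt).$$

By the inequality of arithmetic and geometric means, $\prod|y(t_j)|\le k^{-1}\sum|y(t_j)|^k$. The bracket therefore lies between zero and twice its first term. So we have an expansion of $G$ with $G^\bullet\le(1+\sum_{k\ge2}2^{3-k})P(y^2)=5P(y^2)$. The result now follows from

$$\prod(1+Py_i)=e^{-W}\exp\Big\{P\Big(W-\sum w_i\Big)+\sum G_i(P)\Big\}.\qquad\square$$

Factors that can vanish need a different argument, because their logarithms are unbounded.

**LEMMA 5.** *Let $b_1,\dots,b_n:\Theta\to[0,1]$ be measurable, with $\sum b_i\le B$ on $\Theta$. Then $L(P)=\prod(1-Pb_i)$ has an expansion of mean degree at most $CB$.*

PROOF. If $B\le\frac12$, use Lemma 4 with $y_i=-b_i$ and $W=2B$. Suppose then that $B>\frac12$. Put $\delta=1/60$ and $m=\lceil KB\rceil$, where $K\ge3600$ is a large absolute constant. We use three blocks $t,s,z\in\Theta^m$. The first picks out the factors that may be near zero, the third supplies these factors exactly, and the second supplies the rest up to a small error.

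*Step 1: an identity.* Let $A(t)=\{i:\sum_jb_i(t_j)>\delta m\}$. Then $|A(t)|\le60B\le\delta m$. Call $z_j$ the *partner* of the $j$th smallest element of $A(t)$, and put

$$g(t,z)=\prod_{i\in A(t)}\big(1-b_i(\text{partner of }i)\big).$$

Thus $\int g(t,z)P^m(dz)=\prod_{i\in A(t)}(1-Pb_i)$.

Form the complete bipartite graph between the indices $i\notin A(t)$ and the positions $j\le m$, with weight $b_i(s_j)$ on the edge $ij$. Let $r_k$ be the sum, over matchings with $k$ edges, of the product of the edge weights. Then $0\le r_k\le\binom mkB^k$. Let $e_k(t,P)$ be the $k$th elementary symmetric function of the numbers $Pb_i$, $i\notin A(t)$. For $k\le m$ we have $\int r_k\,P^m(ds)=e_k\,m!/(m-k)!$. Define

$$h(t,s)=\sum_{k=0}^m(-1)^k\frac{(m-k)!}{m!}r_k-\sum_{k>m}\frac{B^k}{k!}.$$

Note that $h\ge-e^B$. Since $\prod_{i\notin A(t)}(1-Pb_i)=\sum_k(-1)^ke_k$, we obtain

$$L(P)=\int gh\,dP^{3m}+\sum_{k>m}\int g(t,z)\Big[\frac{B^k}{k!}+(-1)^ke_k(t,P)\Big]dP^{2m}.\tag{5}$$

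Now $k!\,e_k$ is the $P^k$-integral of $\sum\prod_jb_{i_j}(\theta_j)$, the sum being over distinct $i_1,\dots,i_k\notin A(t)$. This integrand lies in $[0,B^k]$. Hence the $k$th term of the series in (5) has a nonnegative kernel of degree $2m+k$. It remains to treat the first term.

*Step 2: if $\sum_jb_i(s_j)\le m/20$ for all $i\notin A(t)$, then $h\ge\frac12e^{-2B}$.* We use the recursion of Heilmann and Lieb [9] and the classical integral formula for rook polynomials [8].

Let $x\ge m/5$, and divide all edge weights by $x$. The total weight $a_v$ at each vertex $v$ is then at most $\frac14$, and at a position it is at most $B/x$. For a set $V$ of vertices, let $\Psi(V)$ be the sum over matchings in $V$ of the product of the negatives of the edge weights $a_{vv'}$. For $v\in V$,

$$\Psi(V)=\Psi(V-v)-\sum_{v'\in V-v}a_{vv'}\Psi(V-v-v').$$

Induction on $|V|$ gives $\Psi(V)\ge(1-2a_v)\Psi(V-v)\ge\frac12\Psi(V-v)>0$. Removing the $m$ positions one at a time, we find

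$$\rho(x):=\sum_{k=0}^m(-1)^kr_kx^{m-k}\ge(x-2B)^m\qquad(x\ge m/5).$$

For $0\le x\le m/5$ we have $|\rho(x)|\le(x+B)^m\le(m/4)^m$. Thus $\rho(x)\ge(x-2B)_+^m-2(m/4)^m$ for all $x\ge0$. Integrate against $e^{-x}dx/m!$, and use $m!\ge(m/e)^m$ and $B^k/k!\le4^{-k}$ for $k>m$. This gives

$$h\ge e^{-2B}-2(e/4)^m-4^{-m}\ge\tfrac12e^{-2B}$$

when $K$ is large.

*Step 3: symmetrization.* Fix $3m$ labelled points of $\Theta$, and let $(t,s,z)$ be a uniformly random ordering of them. We claim that

$$E(gh)\ge e^{-160B}Eg.\tag{6}$$

Let $\bar b_i$ be the mean of $b_i$ over the $3m$ points, and put

$$A_*=\{i:\bar b_i>9/10\},\qquad A^*=\{i:\bar b_i>\delta/3\}.$$

For every ordering, $A_*\subset A(t)\subset A^*$. Also $|A^*|\le180B$. Write $g=g_*g'$, where $g_*$ is the product of the factors with $i\in A_*$, and condition on the partners of $A_*$. Then $(t,s)$ is a sample without replacement from the other points. Given $t$ as well, the partners of $A(t)\setminus A_*$ are drawn without replacement from the points still unused.

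Removing the partners of $A_*$ changes each population mean by at most $\delta/3$. Let $\mathscr E$ be the event that, for every $i\in A^*$, the means of $b_i$ over $t$ and over $s$ are both within $\delta$ of $\bar b_i$. By Hoeffding's inequality, $\mathscr E$ fails with conditional probability at most

$$\kappa=720B\,e^{-m\delta^2/2}.$$

On $\mathscr E$, every $i\notin A(t)$ has $\sum_jb_i(s_j)\le3\delta m=m/20$; for $i\notin A^*$ this holds for every ordering. By Step 2 and the bound $h\ge-e^B$,

$$h\ge\tfrac12e^{-2B}-2e^B1_{\mathscr E^c}.\tag{7}$$

Suppose that $t$ satisfies its part of $\mathscr E$, and let $i\in A(t)\setminus A_*$. The sum of $1-b_i$ over the $2m$ points outside $t$ is at least $2m(1-\bar b_i)-\delta m\ge m/5-\delta m$. After at most $\delta m$ partners have been removed, it is still at least $m/6$. Each successive factor of $g'$ therefore has conditional mean at least $1/12$. With (7), this gives

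$$E(g'h\mid\text{partners of }A_*)\ge\tfrac12e^{-2B}(1-\kappa)12^{-60B}-2e^B\kappa.$$

For large $K$ the right side is at least $\frac18e^{-2B}12^{-60B}\ge e^{-160B}$. Multiply by $g_*$, take expectations, and use $g_*\ge g$ to obtain (6).

*Step 4: the mean degree.* Replacing $gh$ by its average over orderings does not change $L_0=\int gh\,dP^{3m}$. By (6) the new kernel is nonnegative, so (5) becomes an expansion. Also by (6), $\int g\,dP^{2m}\le e^{160B}L_0\le e^{160B}L$. Consequently

$$L^\bullet\le3mL+e^{160B}L\sum_{k>m}3k\cdot2\cdot4^{-k}\le(3m+1)L$$

for large $K$, and $3m+1\le CB$. □

The kernels in Lemmas 4 and 5 are given by explicit formulas. They are thus jointly measurable in any parameter on which the functions and the bounds depend measurably.

**THEOREM 1.** *Let $n$ be finite, and let $\pi$ and $\nu$ be as in Section 3. There are a Borel set $\Theta_0$ with $\pi(\Theta_0)=1$ and nonnegative measures $K_k(t,\cdot)$ on $\mathscr X^n$, measurable in $t\in\Theta^k$, such that whenever $P(\Theta_0)=1$,*

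$$Q(P)=\sum_{k\ge0}\int K_k(t,\cdot)\,P^k(dt),\qquad\sum_{k\ge0}k\int K_k(t,\mathscr X^n)\,P^k(dt)\le CJ(\pi,\nu).\tag{8}$$

PROOF. Let $y_i$ and $b_i$ be as in (3), and let $w_i=y_i^2-y_i$. In what follows $P$ integrates the variable $\theta$. Put

$$\ell_i=(1-Pb_i)(1+Py_i),$$

$$R_i(\theta,\theta',dx)=\big[F_i(\theta,dx)-\min(f_i(\theta,x),\tfrac32)\nu_i(dx)\big]+b_i(\theta,x)\big(\tfrac12+y_i(\theta',x)\big)\nu_i(dx).$$

Then $0\le\ell_i\le\frac32$ and $R_i\ge0$. By (3),

$$PF_i=\ell_i\,\nu_i+\int R_i\,dP^2.\tag{9}$$

By Lemma 1, the last measure has mass at most $C\,Pd_i$. Multiplying out,

$$Q(P)(dx)=\sum_{S\subset\{1,\dots,n\}}\ \prod_{i\in S}\ell_i(x_i)\nu_i(dx_i)\ \prod_{i\notin S}\int R_i(\cdot,\cdot,dx_i)\,dP^2.\tag{10}$$

Define

$$W_S(x)=\operatorname{ess\,sup}\sum_{i\in S}w_i(\theta,x_i),\qquad B_S(x)=\operatorname{ess\,sup}\sum_{i\in S}b_i(\theta,x_i).$$

Let $\Theta_{S,x}$ be the set of $\theta$ at which neither sum exceeds its essential supremum. Let $\Theta_0$ be the set of $\theta$ such that $\sum d_i(\theta)\le J$, and $\theta\in\Theta_{S,x}$ for all $S$ and $\nu$-almost all $x$. By Fubini's theorem $\pi(\Theta_0)=1$. By the same theorem, $P(\Theta_0)=1$ implies $P(\Theta_{S,x})=1$ for $\nu$-almost all $x$.

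Expand $\prod_{i\in S}\ell_i(x_i)$ by applying Lemmas 4 and 5 on $\Theta_{S,x}$, with the kernels set to zero elsewhere. Substitute in (10) and collect terms of equal degree. This defines measures $K_k$ which do not depend on $P$, and proves the first part of (8).

The right side of (10) defines a joint distribution for a pair $(S,X')$. Under it, the pairs $(1_{\{i\in S\}},X_i')$ are as in Lemma 2. The second sum in (8) is at most the expectation of

$$2(n-|S|)+5\sum_{i\in S}P(y_i^2)-\sum_{i\in S}Pw_i+W_S+CB_S,\tag{11}$$

with all functions evaluated at $X'$. Since $\sum Pd_i\le J$, the first two terms have expectation at most $CJ$ by Lemma 1.

For the others, note that $(\ell_i-1)^2\le2P(y_i^2)+5Pb_i$ and $|w_i|\le\frac32|y_i|$. Lemma 1 therefore gives, for every $\theta$,

$$\Big|\int w_i\ell_i\,d\nu_i\Big|\le\Big|\int w_i\,d\nu_i\Big|+\int w_i^2\,d\nu_i+\int(\ell_i-1)^2d\nu_i\le C\big(d_i(\theta)+Pd_i\big),\tag{12}$$

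and also $\int b_i\ell_i\,d\nu_i\le Cd_i(\theta)$. Integrating (12) with respect to $P$ bounds the expectation of the third term of (11) by $CJ$.

Finally, $f_i=2e^{-\xi_i}-1$. It follows that $w_i$ and $b_i$ are bounded nondecreasing functions of $\xi_i$, with Lipschitz constants at most $5$ and $3$. Lemma 2 and the two preceding bounds give $EW_S\le CJ$ and $EB_S\le CJ$. □

The theorem also allows $I(\alpha)$ to be bounded with any convenient reference measure.

**COROLLARY 1.1.** *For finite $n$ and every product probability $\nu$, we have $I(\alpha)\le CJ(\pi,\nu)$, where $\pi=\alpha/\alpha(\Theta)$.*

PROOF. Define $(N,X)$ by $\Pr(N=k,X\in dx)=\int K_k(t,dx)\pi^k(dt)$. Then $X\sim Q(\pi)$ and $EN\le CJ(\pi,\nu)$. For $\theta\in\Theta_0$, formula (8) gives $Q(\frac12\pi+\frac12\delta_\theta)\ge q\,Q(\pi)$, where $q(X)=E(2^{-N}\mid X)$. By Proposition 1 and Jensen's inequality, $I(\alpha)\le-E\log q(X)\le(\log2)EN$. □

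## 5. The closure theorem.

We first show that no mixture, whatever its form, can add much less mass than $I(\alpha)$. Through Theorem 2, let $P\sim\mathscr D(\alpha)$ and $X\mid P\sim Q(P)$, where $\alpha$ is *nondegenerate*, meaning not concentrated at one point.

**DEFINITION 3.** A *partial representation* is a random variable $\beta$, defined jointly with $(P,X)$, with two properties. Its values are finite nonnull measures on $\Theta$ or an extra symbol $\partial$. On $\{\beta\ne\partial\}$, the distribution of $P$ given $(\beta,X)$ is $\mathscr D(\beta)$. The *added mass* is $N=\beta(\Theta)-\alpha(\Theta)$, with $N=\infty$ when $\beta=\partial$. If $\beta\ne\partial$ almost surely, we call $\beta$ a *representation*.

Any formula $\int\mathscr D(\beta)\,\Gamma_x(d\beta)$ for the posterior, with $\Gamma_x$ measurable in $x$, yields a representation: draw $X$, then $\beta$, then $P$. A formula valid on a Borel set of values of $x$ yields a partial representation in the same way.

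**LEMMA 6.** *Almost surely on $\{\beta\ne\partial\}$, we have $\beta\ge\alpha$.*

PROOF. Suppose $0<a<\alpha(A)<M$. Then $EP(A)^{-a}<\infty$, and $P(A^c)>0$ almost surely. So for almost every $\beta\ne\partial$ the same two statements hold under $\mathscr D(\beta)$, which forces $\beta(A)>a$. Hence $\beta(A)\ge\alpha(A)$ almost surely whenever $\alpha(A)<M$. As $\alpha$ is nondegenerate, every Borel set is a disjoint union of two such sets. Apply this to a countable generating field, and use the monotone class theorem. □

**LEMMA 7.** *Let $n$ be finite, and put $q(P,X)=E(2^{-N}\mid P,X)$. For $\mathscr D(\alpha)\times\alpha$-almost all $(P,\theta)$,*

$$Q(\tfrac12P+\tfrac12\delta_\theta)\ge q(P,\cdot)\,Q(P).$$

PROOF. Write $P_\lambda=(1-\lambda)P+\lambda\delta_\theta$.

*Points that are not atoms of $\alpha$.* For $G\ge0$, evaluate $E\int G(\theta,P,X)P(d\theta)$ by (2) in two ways. First condition on $P$ and use the parameter $\alpha$. Then condition on $(\beta,X)$, use the parameter $\beta\ge\alpha$, and discard the event $\beta=\partial$. The result is

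$$E\iint\Big[\int G(\theta,P_\lambda,x)Q(P_\lambda)(dx)\Big](1-\lambda)^{M-1}d\lambda\,\alpha(d\theta)\ \ge\ E\iint G(\theta,P_\lambda,X)(1-\lambda)^{M-1+N}d\lambda\,\alpha(d\theta).$$

If $\alpha\{\theta\}=0$, then $P\{\theta\}=0$ almost surely. The pair $(\theta,P_\lambda)$ then determines $\lambda=P_\lambda\{\theta\}$, and hence $P$. For such $\theta$ we may therefore take $G(\theta,P_\lambda,x)$ to be any nonnegative measurable function of $(\theta,\lambda,P,x)$. It follows that, for almost all $(\theta,\lambda,P)$ with $\alpha\{\theta\}=0$,

$$Q(P_\lambda)(A)\ge E\big[(1-\lambda)^N1_A(X)\mid P\big]$$

for all $A$ in a countable generating field, and so for all Borel $A$. The left side is a polynomial in $\lambda$. The right side, computed from a regular conditional distribution, is continuous on $(0,1)$. We may thus put $\lambda=\frac12$.

*Atoms of $\alpha$.* Fix an atom $\theta$. Put $a=\alpha\{\theta\}$ and $a'=M-a$, and let $b$ and $b'$ be the corresponding masses of $\beta$. By Lemma 6, $b\ge a>0$ and $0<a'\le b'\le a'+N$.

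The map $P\mapsto P_{1/2}$ changes $v=P\{\theta\}$ to $(1+v)/2$ and preserves the normalized remainder of $P$. By (iii), the image of $\mathscr D(\beta)$ under this map has density

$$r_\beta(P)=1_{\{v>1/2\}}\,2^{b'}\Big(\frac{2v-1}v\Big)^{b-1}$$

with respect to $\mathscr D(\beta)$. Hence $2^{-N}r_\beta\le r_\alpha$. With the convention $2^{-\infty}=0$, we get for $G\ge0$

$$E\,2^{-N}G(P_{1/2},X)=E\,2^{-N}r_\beta(P)G(P,X)\le E\,r_\alpha(P)G(P,X)=E\int G(P_{1/2},x)\,Q(P_{1/2})(dx).$$

Since the map is one-to-one, this is the assertion for $\theta$. □

**THEOREM 2.** *Let $n\le\infty$, and let $\alpha$ be nondegenerate. Every partial representation satisfies*

$$EN\ge cI(\alpha),\qquad\Pr\{N<cI(\alpha)\}\le C/I(\alpha).$$

*In particular, $N=\infty$ almost surely if $I(\alpha)=\infty$.*

PROOF. A partial representation for $X$ is also one for $(X_1,\dots,X_k)$. Letting $I_k(\alpha)$ tend to $I(\alpha)$, we see that it is enough to treat finite $n$. We may assume that $I=I(\alpha)>0$.

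Let $Z$ be the function of Section 3 for the reference measure $\nu=Q(P)$, evaluated at $X$. Its conditional mean given $P$ is $J_P=J(\pi,Q(P))$. By Corollary 1.1, $J_P\ge c_0I$ for an absolute constant $c_0>0$. Lemma 7 and Proposition 1 give

$$E\big(2^{-N}e^Z\big)\le1.\tag{13}$$

By Jensen's inequality, $(\log2)EN\ge EZ\ge c_0I$.

By Lemma 3 and Chebyshev's inequality, $\Pr(Z\le c_0I/2\mid P)\le C/J_P\le C/I$. By (13) and Markov's inequality,

$$\Pr(N<c_0I/4,\ Z>c_0I/2)\le e^{-c_0I/4}\le C/I.$$

Adding the two bounds completes the proof. □

We can now prove the main result.

**THEOREM 3.** *Let $\Theta$, $\mathscr X$ and $U$ be standard Borel, let $n\le\infty$, and let the $F_i$ be arbitrary transition probabilities.*

(a) *Let $u\sim H$, $P\mid u\sim\mathscr D(\alpha_u)$ and $X\mid P,u\sim Q(P)$. Suppose that $I(\alpha_u)<\infty$ for $H$-almost all $u$. Then a random finite sequence $t\in T$ can be defined jointly with $(u,P,X)$ so that*

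$$P\mid u,t,X\sim\mathscr D(\alpha_u+\delta_t),\qquad E\big(|t|\ \big|\ u\big)\le C\,I(\alpha_u).$$

*Consequently, if $H_x$ is the conditional distribution of $(u,t)$ given $X=x$, then for almost all $x$,*

$$P\mid X=x\ \sim\ \int_{U\times T}\mathscr D(\alpha_u+\delta_t)\,dH_x(u,t).$$

(b) *If the prior is $\mathscr D(\alpha)$, with $\alpha$ nondegenerate and $I(\alpha)<\infty$, then the infimum of the expected added mass over all representations lies between $cI(\alpha)$ and $CI(\alpha)$.*

(c) *If the prior is $\mathscr D(\alpha)$, then the posterior is almost surely a mixture of Dirichlet processes when $I(\alpha)<\infty$, and almost surely not one when $I(\alpha)=\infty$.*

PROOF. (a) Suppose first that the prior is $\mathscr D(\alpha)$ and $n$ is finite. Apply Theorem 1 with $\nu=Q(\pi)$. Since $P(\Theta_0)=1$ almost surely, the measures $\mathscr D(\alpha)(dP)P^k(dt)K_k(t,dx)$, $k\ge0$, together form a joint distribution of $(P,t,X)$. It has the correct $(P,X)$-marginal, and $E|t|\le CI(\alpha)$. By (i), it can be written as

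$$\Lambda(dt,dx)\,\mathscr D(\alpha+\delta_t)(dP),\tag{14}$$

where $\Lambda=m_k(dt)K_k(t,dx)$ on $\Theta^k\times\mathscr X^n$. This is the assertion.

Next let $n=\infty$. Give $\Theta$ and $\mathscr X$ compact metric topologies generating their $\sigma$-fields. Let $\Lambda_k$ be the measure just found for the first $k$ observations, extended to $T\times\mathscr X^\infty$ by fixing the remaining coordinates. The sets $\{|t|\le r\}$ are compact and $\int|t|\,d\Lambda_k\le CI(\alpha)$. A subsequence therefore converges weakly to a probability $\Lambda$ which obeys the same bound.

Let $g$ be a weakly continuous function of $P$, and let $h$ be a continuous function of finitely many coordinates of $x$. For all large $k$,

$$E\,g(P)h(X)=\int\Big[\int g\,d\mathscr D(\alpha+\delta_t)\Big]h(x)\,\Lambda_k(dt,dx).$$

By (ii) the bracket is bounded and continuous in $t$, so the equality also holds with $\Lambda$. Thus (14) again has the correct $(P,X)$-marginal.

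For a mixture prior, consider the pairs $(u,\Lambda)$ such that $\int|t|\,d\Lambda\le CI(\alpha_u)$ and (14), with $\alpha=\alpha_u$, has marginal $\mathscr D(\alpha_u)(dP)Q(P)(dx)$. The function $I(\alpha_u)$ is Borel, and the condition on the marginal amounts to countably many equalities between Borel functions. So these pairs form a Borel set. We have shown that its section is nonempty for $H$-almost all $u$. The selection theorem provides $\Lambda_u$, and $H(du)\Lambda_u(dt,dx)\mathscr D(\alpha_u+\delta_t)(dP)$ is the required joint distribution.

(b) Combine (a) with Theorem 2.

(c) The first assertion follows from (a). Suppose $I(\alpha)=\infty$, which implies that $\alpha$ is nondegenerate. Any mixture of Dirichlet processes can be indexed by its parameter $\beta$. The pairs $(x,\Gamma)$ for which the posterior at $x$ equals $\int\mathscr D(\beta)\Gamma(d\beta)$ form a Borel set. If its projection had positive probability, the selection theorem would give a partial representation with $\Pr(N<\infty)>0$, contrary to Theorem 2. □

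**COROLLARY 3.1.** *A sequence of observations carries every mixture of Dirichlet processes almost surely into another such mixture if and only if $I(\alpha)<\infty$ for every $\alpha$.*

For a mixture prior, parts (b) and (c) apply conditionally on $u$; we do not assert them after $u$ has been integrated out. Note also that $|t|$ counts points with multiplicity. It measures mass, and is not the number of distinct clusters.

## 6. A mixing distribution problem.

Let $P$ be a mixing distribution for normal means, so that $F_i(\theta,\cdot)=\mathscr N(\theta,\tau_i^2)$.

Suppose first that $\alpha$ has unbounded support, as in Antoniak's Example 4, and that $n$ is finite. The likelihood ratios tend to zero as $|\theta|\to\infty$, so $Z=n\log2$ in (13). Every representation then has $EN\ge n$, and (1) is exactly optimal. Bounded support gives a different answer.

**PROPOSITION 2.** *Let $\Theta=[0,1]$, let the support of $\alpha$ contain $0$ and $1$, and let $n\le\infty$. With $s=\sum_i\min(1,\tau_i^{-2})$, we have $I(\alpha)\asymp s+\sqrt s$.*

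PROOF. We may take $n$ finite. For the upper bound use $\nu_i=\mathscr N(0,\tau_i^2)$. If $\tau_i<1$, bound $\xi_i$ by $\log2$. Otherwise use

$$\xi_i\le-\tfrac12\log f_i=-\frac{\theta x_i}{2\tau_i^2}+\frac{\theta^2}{4\tau_i^2}.$$

This gives $J(\pi,\nu)\le s+\sqrt s$, and Corollary 1.1 applies.

For the lower bound apply Theorem 1 with $\nu=Q(\pi)$, and choose $\theta,\theta'\in\Theta_0$ with $|\theta-\theta'|\ge\frac12$. By Lemma 1 and the triangle inequality, the squared Hellinger distances between $F_i(\theta,\cdot)$ and $F_i(\theta',\cdot)$ sum to at most $CI(\alpha)$. Each is at least $c\min(1,\tau_i^{-2})$, so $I(\alpha)\ge cs$.

By (8), $Q(\delta_\theta)$ and $Q(\delta_{\theta'})$ both dominate $K_0$, whose mass is at least $1-CI(\alpha)$. The total variation distance between these two normal distributions is at least $c\min(1,\sqrt s)$. Hence also $I(\alpha)\ge c\min(1,\sqrt s)$. □

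For such a prior and $n=\infty$, closure therefore holds exactly when $\sum\tau_i^{-2}<\infty$. Doeblin's splitting yields it only when $\sum\tau_i^{-1}<\infty$.

## 7. A bio-assay problem.

Consider responses $X_i=\pm1$ with conditional probabilities $(1\pm a_i(\theta))/2$, where $|a_i|\le\frac12$. Let the $e_i$ be independent random signs.

**PROPOSITION 3.** *For finite $n$, we have $I(\alpha)\asymp V+R$, where*

$$V=\operatorname{ess\,sup}\sum_i(a_i-\pi a_i)^2,\qquad R=E\operatorname{ess\,sup}\sum_ie_ia_i.$$

PROOF. With $\nu=Q(\pi)$ we have $f_i-1=(a_i-\pi a_i)v_i$, where $v_i=x_i/(1+x_i\,\pi a_i)$. The $v_i$ are independent, centered and two-valued, with $\frac23\le|v_i|\le2$. Since $-1\le f_i-1\le2$,

$$\xi_i+\tfrac12(f_i-1)\asymp(a_i-\pi a_i)^2.$$

Put $R'=E\operatorname{ess\,sup}\sum_i(-v_i)(a_i-\pi a_i)$. Then $R'/2\le I(\alpha)\le R'/2+CV$. Also $d_i\asymp(a_i-\pi a_i)^2$, so Lemma 1 gives $I(\alpha)\ge cV$.

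A centered variable is smaller in the convex order than a centered two-valued variable whose values enclose its range. Compare $-v_i$ in this way with $\frac23e_i$ and with $2e_i$, one coordinate at a time. As $E\sum e_i\,\pi a_i=0$, we obtain $\frac23R\le R'\le2R$. □

**EXAMPLE 1.** Animal $i$ has a real threshold $\theta_i$ and receives the dose $\gamma_i$. Its response is recorded correctly with probability $(1+\varepsilon_i)/2$, where $0\le\varepsilon_i\le\frac12$. Thus $a_i(\theta)$ equals $\varepsilon_i$ for $\theta\le\gamma_i$ and $-\varepsilon_i$ otherwise. Suppose that the doses lie in an interval and that $\alpha$ has positive mass on each side of it. Put $s=\sum\varepsilon_i^2$.

Clearly $V\le4s$. Thresholds on the two sides of the interval show that $V\ge s$, and that $R\ge E|\sum e_i\varepsilon_i|\ge c\sqrt s$ by Khinchine's inequality. Ordering the doses and applying Doob's maximal inequality gives $R\le C\sqrt s$. Hence $I(\alpha)\asymp s+\sqrt s$, however the doses are placed in the interval.

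With a common $\varepsilon$, the least expected added mass is therefore of order $n\varepsilon^2+\varepsilon\sqrt n$. With infinitely many animals, the posterior is almost surely a mixture of Dirichlet processes exactly when $\sum\varepsilon_i^2<\infty$.

Both applications so far have led to a condition of square summability. The last example shows that such a condition does not suffice in general.

**EXAMPLE 2.** Let $\Theta$ be the positive integers, and let $\alpha$ charge every point. Take the observations in blocks, the $j$th of which consists of $4j$ responses with $a_i(\theta)=(4j)^{-1/2}1_{\{\theta=j\}}$.

For every $P$ we have $\sum_i(Pa_i)^2\le1$. By Kakutani's theorem on product measures, the distributions $Q(P)$ are all equivalent, so the posterior is almost surely equivalent to the prior. On the other hand, for the first $r$ blocks $R=E\max(0,S_1,\dots,S_r)$, where the $S_j$ are independent and asymptotically standard normal. This tends to infinity with $r$, so $I(\alpha)=\infty$. By Theorem 3(c), the posterior is almost surely not a mixture of Dirichlet processes.
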